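\documentclass[a4paper, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\stb}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\las}{\mathrm{las}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\defi}[1]{\textit{#1}}

\title[Second-order accuracy of bounds for spherical codes]{On the
second-order accuracy of the Lasserre and $k$-point bounds for codes on
$S^2$, $S^8$, and $S^{24}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{52C17, 90C22}

\begin{document}

\begin{abstract}
We consider codes with small minimal angle $\theta$ on $S^n$ for $n=2$, $8$,
and $24$. We show that one fixed step of the Lasserre hierarchy, independent
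of $\theta$, proves that their density falls short of the Euclidean packing
density by $\theta^{2/3+o(1)}$; this exponent is best possible. For every
$\eta>0$, the $k$-point bound reaches the exponent $2/3+\eta$ with
$k=\lceil\theta^{-\eta}\rceil$. The linear programming bound proves a
shortfall of at most $O(\theta^2)$.
\end{abstract}

\maketitle

\section{Introduction}

De Laat and Vallentin~\cite{LV} defined the Lasserre hierarchy $\las_k(G)$ for
a compact topological packing graph $G$ and proved that step $\alpha(G)$ gives
the independence number. The $k$-point bound $\Delta_k(G)$ of de Laat, Machado,
Oliveira, and Vallentin~\cite{LMOV} is a cheaper hierarchy, modeled on one of
Gvozdenović, Laurent, and Vallentin~\cite{GLV}. Bekker and Oliveira~\cite{BO},
whose formulation we use, proved that it is exact for $k\ge\alpha(G)+2$.

These theorems need as many points as the optimal packing has. We ask what the
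hierarchies achieve with far fewer. Our graph is $G_\theta$, whose independent
sets are the codes on $S^n\subseteq\R^{n+1}$ with minimal angle at least
$\theta$, where $n\in\{2,8,24\}$ and $\theta\to0$.

Let $\Lambda$ be the hexagonal, $E_8$, or Leech lattice, scaled to have
covolume~$1$, let $r_0$ be its minimal distance, and put
\[
  N=\vol(S^n)(r_0/\theta)^n.
\]
Since $\Lambda$ gives a densest Euclidean packing~\cite{FT,Via,CKMRV}, we have
$\alpha(G_\theta)\sim N$. Cohn and Salmon~\cite{CS} studied the leading term of
each fixed step of the Lasserre hierarchy in this kind of limit. For $n=8$ and
$24$ the leading term is already correct for $\Delta_2=\las_1$, the linear
programming bound of Delsarte, Goethals, and Seidel~\cite{DGS}. Any gain from
the hierarchies thus lies in the second term, which measures the cost of
curvature. We show that a bounded number of points finds its exponent.

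\begin{theorem}\label{thm:las}
Let $n\in\{2,8,24\}$. There are an integer $k_0$ and a constant $C$ such that,
for all sufficiently small $\theta$,
\[
  1-C\theta^{2/3}\le\frac{\alpha(G_\theta)}{N}\le\frac{\las_{k_0}(G_\theta)}{N}
  \le 1-\theta^{2/3}e^{-C(\log\log(1/\theta))^2}.
\]
\end{theorem}

\begin{theorem}\label{thm:kpoint}
Let $n\in\{2,8,24\}$ and $\eta>0$. If $\theta$ is sufficiently small and
$k\ge\theta^{-\eta}$, then $\Delta_k(G_\theta)\le(1-\theta^{2/3+\eta})N$.
\end{theorem}

\begin{theorem}\label{thm:lp}
For $n\in\{2,8,24\}$ and small $\theta$ we have
$\Delta_2(G_\theta)\ge(1-C\theta^2)N$. For $n\in\{8,24\}$ we also have
$\Delta_2(G_\theta)\le(1+C\theta^2)N$.
\end{theorem}

For $n=2$, the Tammes problem, the classical upper bound of Fejes
Tóth~\cite{FT} is $N+O(1)$, and Habicht and van der Waerden~\cite{HW}
constructed codes of size $N-O(N^{5/6})$. By the theorems above, linear
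programming improves on Fejes Tóth's bound by at most a constant, while a fixed
step of the Lasserre hierarchy improves on it by $N^{2/3-o(1)}$. No valid bound
can improve on it by more than $O(N^{2/3})$.

The point of Theorem~\ref{thm:las} is that $k_0$ does not depend on $\theta$.
The good codes constructed in the appendix consist of crystalline grains with
about $\theta^{-2n/3}$ points each, and a fixed step sees only boundedly many
points at a time. We prove that every nearly optimal solution of that step
nevertheless has long-range order, with $e^{O((\log\log(1/\theta))^2)}$ as the
only loss. For comparison, the stability theorem of Böröczky, Radchenko, and
Ramos~\cite{BRR} concerns actual packings and gives order on a logarithmic
scale.

The main step, in \S\ref{sec:long}, is a linearity test in the spirit of Blum,
Luby, and Rubinfeld~\cite{BLR}, applied to crystal coordinates in
$\R^n/\Lambda$. Controlling a displacement by its longitudinal part along
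random segments is an idea from elasticity; see Chambolle, Conti, and
Francfort~\cite{CCF}. The argument needs local probability distributions, as in
the hierarchy of Sherali and Adams~\cite{SA}. The $k$-point bound does not
provide these, and in \S\ref{sec:kpoint} we recover them approximately by
adapting the convergence proof of~\cite{BO}.

Our $k_0$ is not explicit. We do not know whether a fixed $k$ suffices in
Theorem~\ref{thm:kpoint}.


\section{Preliminaries}

\subsection{Lattices and spheres}

Constants $c,C>0$ depend only on $n$ unless we say otherwise. We rescale the
sphere to have radius $R=r_0/\theta$ and call it $V$, and we always assume that
$R$ is large. Then $\vol V=N$, and the independent sets, or \defi{packings},
are the sets whose geodesic distances $d(x,x')$ are at least $r_0$.

A \defi{frame} at $z\in V$ is a linear isometry $\R^n\to T_zV$. The inverse
$\log_z$ of the exponential map does not decrease distances, and on a ball of
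bounded radius it distorts them by $O(R^{-2})$. Parallel transport around a
geodesic triangle of diameter $s\le R$ is $I+O(s^2/R^2)$.

Let $\Lambda^*$ be the dual lattice and let $\Gamma\subseteq O(n)$ be the
finite automorphism group of $\Lambda$. Lattice points at distance $r_0$ are
\defi{neighbors}. The neighbor graph is connected, and two neighbors together
with their common neighbors affinely span $\R^n$. For $n=8$ and $24$, the
lattice $\Lambda$ is the only even unimodular lattice with minimal distance at
least $r_0$; see~\cite{SPLAG}. We write $\|\cdot\|$ for the operator norm and
for the distance to $0$ in $\R^n/\Lambda$ or $\R/\Z$. For $\xi\in\Lambda^*$ and
$u\in\R^n/\Lambda$, the product $\langle\xi,u\rangle$ lies in $\R/\Z$.

For $n=8$ and $24$, let $f$ be the radial Schwartz function constructed
in~\cite{Via,CKMRV}; see also~\cite[\S2.2]{BRR}. It satisfies
$f(0)=\hat f(0)=1$, $\hat f\ge0$, and $f(r)\le0$ for $r\ge r_0$. Its zeros in
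$[r_0,\infty)$ are the $r$ with $r^2\in2\Z$, and the zero at $r_0$ is simple.
Moreover $\hat f$ is real analytic, and
\begin{equation}\label{eq:laplace}
  \hat f(r)=\sin^2(\pi r^2/2)\int_0^\infty B(t)e^{-\pi r^2t}\,dt
  \qquad(r\ge2)
\end{equation}
for a function $B\ge0$. For $n=2$ we put $f=0$.

\subsection{The two hierarchies}

Let $\stb_k$ be the space of packings with at most $k$ points. A
\defi{polynomial} of degree at most $k$ is a function of a packing $X$ of the
form $p(X)=\sum_{S\subseteq X,\,|S|\le k}p_S$, where $S\mapsto p_S$ is bounded
and Borel. Möbius inversion recovers the coefficients $p_S$ from $p$. A finite
measure $\nu\ge0$ on $\stb_k$ with $\nu(\{\emptyset\})=1$ defines the functional
\[
  \E p=\int p_S\,d\nu(S).
\]

The bound $\las_k$ is the supremum of $\E|X|$ over such measures on $\stb_{2k}$
with $\E p^2\ge0$ for all $p$ of degree at most $k$. The bound $\Delta_k$ is the
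supremum over such measures on $\stb_k$ with
\begin{equation}\label{eq:kpoint}
  \E\sum_{Q\subseteq X,\ |Q|\le k-2}\ell_Q(X)^2\ge0
\end{equation}
for every family of polynomials $\ell_Q$ of degree at most one. In~\cite{LV,BO}
the coefficients are continuous; approximation in $L^2$ extends the constraints
to bounded Borel coefficients.

\subsection{Tests}

Fix constants $m$ and $r_1$, large enough for all the uses in
\S\S\ref{sec:local}--\ref{sec:long}. Let $z_0$ be a uniformly random point of
$V$ and put $U_0=B(z_0,r_1)$. Consider a random point whose law, given $z_0$,
may depend on $X\cap U_0$. We call it \defi{spread} if this law is always at
most $m\,\pi(z_0,\cdot)$, where $\pi$ is some rotation-invariant probability
kernel that does not depend on~$X$.

A \defi{test} is a bounded Borel function $T$ of $X$ and of auxiliary random
variables, among them $z_0$, that can be evaluated as follows. Read
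$X\cap U_0$, use it and the auxiliary variables to select at most $m$ spread
points, and read $X$ in the balls of radius $r_1$ around these points.

Fix the auxiliary variables, and let $U_J\supseteq U_0$ be the union of the
balls read when $X\cap U_0=J$. Then
\begin{equation}\label{eq:TJ}
  T=\sum_{J\subseteq X\cap U_0}T_J,\qquad T_J=\one[X\cap U_0=J]\,T,
\end{equation}
and $T_J$ depends only on $X\cap U_J$. Hence $T$ is a polynomial of degree at
most $k_0$, where $k_0$ bounds the number of points of a packing in $m+1$ balls
of radius $r_1$. We include the average over the auxiliary variables in $\E T$.

\begin{theorem}\label{thm:core}
Let $\nu\ge0$ be a finite measure on $\stb_k$, with $k\ge k_0$, whose
restriction to $\stb_2$ is feasible for $\Delta_2$. Suppose that
$\epsilon\ge R^{-2}$, that $\E|X|\ge(1-\epsilon)N$, and that $\E T\ge-\epsilon$
for every test with $0\le T\le1$. Then
\[
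  \epsilon\ge R^{-2/3}e^{-C(\log\log R)^2}.
\]
\end{theorem}

A nonnegative test is the square of a test, so $\E T\ge0$ if $\nu$ is feasible
for $\las_{k_0}$. Taking $\epsilon=\max(1-\E|X|/N,R^{-2})$ gives the upper
bound in Theorem~\ref{thm:las}. The lower bound is proved in
Appendix~\ref{sec:construction}.

Under the hypotheses of Theorem~\ref{thm:core} we use two rules without further
comment. First, we may apply $\E$ to a pointwise inequality between tests that
together read at most $m$ spread points. The error is $O(\epsilon)$ times the
bound on the tests. Second, suppose that the law of the points in a nonnegative
test is, for every $X$, at most $C$ times another law. Then the value of $\E$
is at most $C$ times the value for the other law, plus $O(\epsilon)$. This
follows from the first rule when the density is made part of the test. In
particular, a spread point may be replaced by a uniform one.


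\section{The linear programming bound}

Fix $o\in V$ and write $|z|=d(o,z)$. Let $P_\ell(|z|)$ be the zonal spherical
harmonic of degree $\ell$ with $P_\ell(0)=1$, and let $j(|x|)$ be the mean of
$e^{i\langle x,v\rangle}$ over unit vectors $v\in\R^n$. Put $L=\ell+(n-1)/2$
and $\chi(a)=(\sin a/a)^{(n-1)/2}$, so that $\exp_o$ has Jacobian
$\chi(|x|/R)^2$. The next lemma follows a method of Szegő~\cite{Sz}.

\begin{lemma}\label{lem:transfer}
There are $a_0>0$ and a smooth function $K$ on $[-a_0,a_0]^2$ such that, for
all $\ell\ge0$ and $0<r\le a_0R$,
\[
  j(Lr/R)=\chi(r/R)P_\ell(r)
  +R^{-2}r^{2-n}\int_{|z|<r}K(r/R,|z|/R)P_\ell(|z|)\,dz.
\]
\end{lemma}

\begin{proof}
Put $a=r/R$, $p=(n-3)/2$, $x=2-2\cos a$, and $x'=2-2\cos\phi$. The formulas of
Poisson and of Dirichlet and Mehler read, with the same constant $c_n$,
\begin{align*}
  a^{n-2}j(La)&=c_n\int_0^a\cos(L\phi)(a^2-\phi^2)^p\,d\phi,\\
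  (\sin a)^{n-2}P_\ell(r)&=c_n\int_0^a\cos(L\phi)(x-x')^p\,d\phi.
\end{align*}
Since $a^2$ is analytic in $x$, near the origin we have a convergent expansion
$(a^2-\phi^2)^p=\sum_{i\ge0}b_i(x)(x-x')^{p+i}$ with $b_0=(a/\sin a)^p$. For
$i\ge1$, the beta integral gives
\[
  (x-x')^{p+i}=\mathrm{B}(p+1,i)^{-1}\int_{x'}^x(x-y)^{i-1}(y-x')^p\,dy.
\]
The series $\sum_{i\ge1}b_i(x)(x-y)^{i-1}/\mathrm{B}(p+1,i)$ is analytic near
the origin. Insert the expansion in the first formula, exchange the integrals,
and apply the second formula. Then substitute $y=2-2\cos(|z|/R)$.
\end{proof}

Let $\mu$ be a finite signed measure on $\R^n$, supported in $B(0,a_0R)$, with
$\hat\mu\ge0$. Push $\chi(|x|/R)\mu$ forward by $\exp_o$, average over the
rotations about $o$, and add the measure $E_\mu(|z|)\,dz$, where
\[
  E_\mu(r)=R^{-2}\int_{|x|>r}|x|^{2-n}K(|x|/R,r/R)\,d\mu(x).
\]
Call the result $\tilde\mu$. By the lemma,
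\begin{equation}\label{eq:transfer}
  \int P_\ell\,d\tilde\mu=\int j(L|x|/R)\,d\mu(x)\ge0,
\end{equation}
since the right side is a spherical mean of $\hat\mu$.

Let $W_0\ge0$ be the autocorrelation of a smooth radial bump, supported in the
unit ball, with $W_0(0)=1$. Then $\hat W_0\ge0$, and
$c|x|^2\le1-W_0(x)\le C|x|^2$ for $|x|\le1$. Put $W(x)=W_0(x/(\tau R))$ with
$\tau\le a_0$.

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Take $\mu=W\cdot(\sum_{\lambda\in\Lambda}\delta_\lambda-dx)$, so that
$\hat\mu\ge0$ by Poisson summation. We claim that $|E_\mu(r)|\le C(1+r)R^{-2}$,
with $C$ independent of $\tau$.

Indeed, $R^2E_\mu(r)$ is the difference between the lattice sum and the
integral, over $|x|>r$, of a function whose derivatives of order $i$ are
$O(|x|^{2-n-i})$. Split this function with a smooth cutoff between the radii
$r+1$ and $2r+2$. The outer part contributes $O(1)$ by Poisson summation,
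because its derivatives of order $n+1$ have bounded $L^1$ norm. The inner part
contributes $O(1)$ if $r$ is bounded. Otherwise it contributes $O(r)$, as we
see by comparing sum and integral on each lattice cell.

The measure $\tilde\mu+dz$ consists of a unit atom at $o$, nonnegative measures
on spheres of radius at least $r_0$, and the density
$h=1-\chi(r/R)^{-1}W+E_\mu$. We have $h=1$ for $r\ge\tau R$, and
$h\ge(c\tau^{-2}-C)r^2R^{-2}$ for $r_0\le r\le\tau R$. Fix $\tau$ so small that
this is nonnegative. Then $\beta=\int_{|z|<r_0}|h|=O(R^{-2})$.

Delete the density on $|z|<r_0$, add $\beta\delta_o$, and divide by $1+\beta$.
Since $|P_\ell|\le1$, we get a measure $\mu_o\ge0$ with a unit atom at $o$, with
$\int P_\ell\,d\mu_o\ge0$ for all $\ell$, and with total mass $M\ge N/(1+\beta)$.
Define $\nu$ on $\stb_2$ by $\nu(\{\emptyset\})=1$ and
\[
  \E\sum_{x,x'\in X}\varphi(x,x')=\frac MN\iint\varphi(o,z)\,d\mu_o(z)\,do.
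\]
Expanding a function $\varphi$ with mean $\bar\varphi$ in spherical harmonics
gives $\E(a+\sum_{x\in X}\varphi(x))^2\ge(a+M\bar\varphi)^2$. Hence
$\Delta_2\ge M$.

For the upper bound let $n\in\{8,24\}$ and take $\mu=Wf\,dx$. Then $\tilde\mu$
has the continuous density
\[
  H(r)=\chi(r/R)^{-1}W(r)f(r)+O\bigl(R^{-2}(1+r)^{-n-1}\bigr).
\]
By~\eqref{eq:transfer}, $H$ is positive definite and $\int_VH=1+O(R^{-2})$. So
every feasible solution of $\Delta_2$ satisfies
$\E\sum_{x,x'}H(d(x,x'))\ge(1-CR^{-2})(\E|X|)^2/N$.

Let $\ell_z\in\{0,1\}$ count the points of $X$ in the open ball $B(z,r_0/2)$.
From $\E(\ell_z-\ell_{z'})^2\ge0$ we get
$2\E\ell_z\ell_{z'}\le\E\ell_z+\E\ell_{z'}$. Integrating over $z$ and $z'$
gives $\E\sum_{x,x'}(1+d(x,x'))^{-n-1}\le C\E|X|$. Therefore, for each fixed
$r$ and large $R$,
\begin{equation}\label{eq:slack}
  \frac12\,\E\sum_{0<d(x,x')\le r}|f(d(x,x'))|
  \le(1+CR^{-2})\E|X|-(1-CR^{-2})\frac{(\E|X|)^2}{N}.
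\end{equation}
The left side is nonnegative, and the upper bound follows.
\end{proof}

The upper bound extends to $n=2$ if one uses the sharp planar function
announced in~\cite{OAI}. We do not need this.


\section{Local order}\label{sec:local}

The first two lemmas of this section hold also for $V=\R^n$, with $R^{-2}=0$.
A \defi{crystal} is a congruent copy of $\Lambda$.

Fix a constant $D\ge4$, to be specified in \S\ref{sec:long}. Take $\rho\ge3$ so
large that the convex hull of a ball of radius $r_0/2$ and a point at distance
$\rho$ from its center has volume at least $2$. Note that $\rho-1$ exceeds the
covering radius of $\Lambda$. Put $\rho_0=D+3\rho+r_0$. Choose $\rho_1$, not the
length of a lattice vector, so that every lattice point in $B(0,\rho_0+1)$ is
joined to $0$ by a path of neighbors inside $B(0,\rho_1-r_0)$. Finally let
$\eta_1>0$ be small in terms of these.

A point $x\in X$ is \defi{regular} if there are a frame $A$ at $x$ and a
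bijection $\lambda\mapsto x_\lambda$ from $\Lambda\cap B(0,\rho_1)$ to
$X\cap B(x,\rho_1)$ with $|A^{-1}\log_xx_\lambda-\lambda|\le\eta_1$. For regular
$x$ put
\[
  \sigma_x=R^{-2}+\sum\bigl(d(x_\lambda,x_{\lambda'})-r_0\bigr),
\]
the sum being over the pairs of neighbors in $B(0,\rho_1)$. For irregular $x$
put $\sigma_x=1$. The \defi{defect} at $z\in V$ is the bounded function
\[
  e(z)=\one[X\cap B(z,\rho)=\emptyset]+\sum_{x\in X\cap B(z,\rho_0)}\sigma_x.
\]

\begin{lemma}\label{lem:coordinates}
For regular $x$, the frame can be chosen so that
\begin{equation}\label{eq:rigid}
  |A^{-1}\log_xx_\lambda-\lambda|\le C\sigma_x\qquad(|\lambda|\le\rho_0).
\end{equation}
Moreover, one can assign to each $z\in V$ a frame $A_z$ and a point
$u_z\in\R^n/\Lambda$, depending only on $z$ and on the points of $X$ within a
bounded distance, with the following property. If $d(z,z')\le D$ and $P$ is
parallel transport from $z$ to $z'$, then for some $\gamma\in\Gamma$
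\begin{equation}\label{eq:coordinates}
  \|A_{z'}\gamma^{-1}-PA_z\|+\|\gamma u_{z'}-u_z-A_z^{-1}\log_zz'\|\le Ce(z).
\end{equation}
\end{lemma}

\begin{proof}
We use a theorem of Böröczky and Glazyrin~\cite[Theorems~3 and~4]{BG}. Suppose
that a spherical code has as many points as $\Lambda$ has minimal vectors, and
inner products at most $1/2+\sigma$ with $\sigma$ small. Then it lies within
$C\sigma$ of an isometric copy of the normalized minimal vectors. For $n=2$
this is obvious.

The points $y_\lambda=A^{-1}\log_xx_\lambda$ form a Euclidean packing. For
$|\lambda|\le\rho_1-r_0$, apply the theorem to the directions from $y_\lambda$
to its neighbors. We get an isometry $\iota_\lambda$ of $\R^n$ with
$|y_{\lambda'}-\iota_\lambda(\lambda')|\le C\sigma_x$ for $\lambda'=\lambda$
and for all neighbors $\lambda'$. The labels can be matched in this way because
a permutation of the minimal vectors that nearly preserves inner products comes
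from an isometry. If $\lambda$ and $\lambda'$ are neighbors, then
$\iota_\lambda$ and $\iota_{\lambda'}$ differ by at most $C\sigma_x$ on an
affinely spanning set. Following paths from $0$ gives~\eqref{eq:rigid}.

Let $x$ be a point of $X$ nearest to $z$. If $d(x,z)\le\rho$ and $x$ is
regular, take $A$ as in~\eqref{eq:rigid}, let $A_z$ be its parallel transport
to $z$, and put $u_z=A^{-1}\log_xz$. Otherwise choose $A_z$ and $u_z$
arbitrarily. All choices can be made in a Borel way.

The left side of~\eqref{eq:coordinates} is bounded, so we may assume that
$e(z)$ is small. Then the points $x$ and $x'$ nearest to $z$ and $z'$ are
regular and within distance $\rho$ of them. The crystals
from~\eqref{eq:rigid} at $x$ and at $x'$ both approximate $x'$ and its
neighbors to within $Ce(z)$. The minimal vectors generate $\Lambda$, so their
symmetry group is $\Gamma$, and~\eqref{eq:coordinates} follows.
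\end{proof}

Let $\Omega_x$ be the intersection of the Voronoi cell of $x\in X$ with
$B(x,\rho)$, and put $v_x=\vol\Omega_x$. For a function $w$, let $\bar w_x$ be
its mean over $\Omega_x$.

\begin{lemma}\label{lem:volume}
There is a constant $\rho_2$ with the following property. If $w>0$ is
integrable and $w(z)\le2w(z')$ whenever $d(z,z')\le4\rho_2$, then for every
packing $X$
\[
  c\int we\le\int w-\sum_{x\in X}\bar w_x
  +C\!\!\sum_{0<d(x,x')\le2\rho_2}\!\!w(x)|f(d(x,x'))|+CR^{-2}\int w.
\]
\end{lemma}

\begin{proof}
The difference $\int w-\sum\bar w_x$ equals $\sum\bar w_x(v_x-1)$ plus the
integral of $w$ over the set of $z$ with $X\cap B(z,\rho)=\emptyset$. So it
suffices to bound $\sum\bar w_x\sigma_x$ in terms of $\sum\bar w_x(v_x-1)$. Up
to $O(R^{-2})$, the number $v_x$ is the volume of the corresponding cell of the
Euclidean packing $\log_xX$. By the choice of $\rho$, a Euclidean cell that is
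actually truncated has volume at least $2$.

Let $n=2$. A Voronoi cell of a planar packing has area at least $1$, with
equality only for the circumscribed regular hexagon~\cite{FT}. Hence
$v_x\ge1-CR^{-2}$. By compactness there are $\rho_2\ge\rho_1$ and $\eta_2>0$
such that each irregular point lies within distance $\rho_2$ of a point $x'$
with $v_{x'}\ge1+\eta_2$.

If $x$ is regular, with its six neighbors at distances $d_i$, then its
Euclidean cell arises from a circumscribed hexagon by moving the sides out by
$(d_i-r_0)/2$. Thus $v_x\ge1+c\sum(d_i-r_0)-CR^{-2}$. Together these facts
give, for every $x$,
\[
  \sigma_x\le C\sum_{x'\in X\cap B(x,2\rho_2)}(v_{x'}-1+CR^{-2}),
\]
with nonnegative terms on the right. Multiply by $\bar w_x$ and sum.

Now let $n\in\{8,24\}$. Consider a Euclidean packing $Y\ni0$ whose squared
distances are even integers. As observed by Cohn and Elkies~\cite[\S8]{CE}, it
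generates an even lattice. The Voronoi cells of $Y$ contain those of this
lattice, so its truncated cells have volume at least $1$. If all have volume
$1$, then the lattice is unimodular and equal to $Y$, so $Y$ is a crystal.

Let $s_x$ be the sum of $|f(d(x',x''))|$ over the pairs of distinct points of
$X\cap B(x,\rho_2)$, and call $x$ \defi{big} if $v_x\ge1+\eta_2$. By
compactness we can choose $\rho_2\ge\rho_1$ and $\eta_2>0$ so that
\begin{equation}\label{eq:irregular}
  \one[x\text{ irregular}]\le s_x/\eta_2
  +|\{x'\in X\cap B(x,\rho_2):x'\text{ big}\}|.
\end{equation}
For regular $x$, the simple zero of $f$ gives $\sigma_x\le C(s_x+R^{-2})$,
and~\eqref{eq:rigid} gives $v_x\ge1-C\sigma_x$. For any $\eta_3>0$, compactness
also shows that $v_x\ge1-\eta_3$ once $s_x$ is small enough and $R$ is large.
Hence
\begin{equation}\label{eq:cell}
  v_x-1\ge\eta_2\one[x\text{ big}]-\eta_3\one[x\text{ irregular}]
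  -C_{\eta_3}(s_x+R^{-2}).
\end{equation}
Multiply~\eqref{eq:irregular} and~\eqref{eq:cell} by $\bar w_x$ and sum. The
first bounds the weight of the irregular points by $C\sum\bar w_xs_x$ plus
$C_1$ times the weight of the big points, with $C_1$ independent of $\eta_3$.
Taking $\eta_3=\eta_2/(2C_1)$ in the second finishes the proof.
\end{proof}

\begin{lemma}\label{lem:defect}
Under the hypotheses of Theorem~\ref{thm:core}, $\E e(z)\le C\epsilon$ for
every spread point $z$.
\end{lemma}

\begin{proof}
We may take $z$ uniform. For $w=1$, the proof of Lemma~\ref{lem:volume} only
rearranges sums and adds inequalities that concern a bounded neighborhood of a
single point of $X$. A sum over $x\in X$ is, up to a constant factor, the
integral over $z_0$ of the sum over $X\cap B(z_0,1)$. So we may apply $\E$ to
the lemma, with error $O(\epsilon N)$. We have $N-\E|X|\le\epsilon N$,
and~\eqref{eq:slack} bounds the term with $f$ by $C\epsilon N$.
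\end{proof}


\section{Long-range order}\label{sec:long}

In this section we assume the hypotheses of Theorem~\ref{thm:core}. With $P$
denoting parallel transport from $z$ to $z'$, put
\[
  \delta(z,z')=\min_{\gamma\in\Gamma}\|A_{z'}\gamma-PA_z\|.
\]
This satisfies the triangle inequality along a geodesic, and up to
$O(s^2/R^2)$ on a triangle of diameter $s$. For $z$ uniform in $V$ and $z'$
uniform in $B(z,r)$, define
\[
  \beta(r)=\E\min(1,r\delta(z,z')),\qquad
  b(t)=\epsilon+\frac{t^2}{R^2}+\sup_{1\le r\le t}\frac{\beta(r)_+}{r}.
\]
Lemmas~\ref{lem:coordinates} and~\ref{lem:defect} give $b(4)\le C\epsilon$. We
will bound $b(t)$ in terms of $b(\sqrt t)$.

\begin{lemma}\label{lem:chain}
Let $1\le r\le s\le2R^{2/3}$. Suppose that the geodesic from $z$ to $z'$ is cut
into $O(s/r)$ pieces of length at most $r$, all of whose endpoints are spread.
Then $\E\min(1,r\delta(z,z'))\le Csb(r)$.
\end{lemma}

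\begin{proof}
For a single piece, take $z''$ uniform in $B(z,r)\cap B(z',r)$, which is a
constant fraction of either ball. The triangle inequality through $z''$ gives
the bound $C(\beta(r)_++r^3/R^2+\epsilon)\le Crb(r)$. Now add the pieces one at
a time. Each addition uses the triangle inequality for only three points.
\end{proof}

\subsection{A chart aligned with the crystal}

Fix $4\le t\le R^{2/3}$ and put
\[
  \kappa_0=b(\sqrt t),\qquad\kappa_1=\kappa_0+t^2/R^2.
\]
Note that $t^4/R^4\le t/R^2\le\kappa_0$. Fix a basis $\mathcal B$ of
$\Lambda^*$ and two orthogonal nonzero vectors $p_0,q_0\in\Lambda^*$. Only
finitely many vectors $p,q,\xi\in\Lambda^*$, built from these, will occur. We
take $D$ larger than twice their lengths.

Consider the gnomonic chart
\[
  \psi(y)=R\,\frac{z_0+A_{z_0}y}{|z_0+A_{z_0}y|}\qquad(y\in\R^n),
\]
which maps lines to geodesics and does not increase distances. Let $A(y)$ be
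the parallel transport of $A_{z_0}$ to $z=\psi(y)$. Put
\[
  F(y)=\gamma A_z^{-1}A(y),\qquad u(y)=\gamma u_z,\qquad
  \omega(y)=\|F(y)-I\|,
\]
where $\gamma\in\Gamma$ minimizes $\omega(y)$. Thus $\omega(y)=\delta(z_0,z)$.

For $|y|,|y'|=O(t)$, the vector $v=A(y)^{-1}\log_{\psi(y)}\psi(y')$ satisfies
\begin{equation}\label{eq:chart}
  |v|=d(\psi(y),\psi(y')),\qquad v=y'-y+O(|y'-y|\,t^2/R^2).
\end{equation}
If also $|y'-y|\le D$, then with $e=e(\psi(y))$ and $\omega=\omega(y)$ we have
\begin{equation}\label{eq:step}
  \begin{split}
  \|u(y')-u(y)-F(y)v\|&\le C(e+\omega^2),\\
  \|F(y')-F(y)\|&\le C(e+\omega^2+t^2/R^2).
  \end{split}
\end{equation}
Indeed, this is trivial unless $e$ and $\omega$ are small. In that case
the representative at $y'$ supplied by~\eqref{eq:coordinates} is close to $I$.
Since $\Gamma$ is finite, it is the minimizing one.

From now on $y$ is uniform in a ball of radius $t$ whose center has norm at
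most $Mt$, for a constant $M$. Then $\psi(y)$ is spread. We consider families
$Y_s(y)$, $1\le s\le2t$, of nonnegative tests bounded by a constant. For
$\kappa\ge\kappa_0$, we call such a family \defi{$\kappa$-negligible} if there
is $K=(\log R)^{O(1)}$ such that, for all $s$ and all admissible centers,
\[
  \E\bigl(Y_s(y)-Ks\,\omega(y)^2\bigr)_+\le Ks\kappa.
\]
A family that is at most $Cs\kappa$ plus a bounded sum of negligible families
is negligible. Each use of the next lemma lowers the admissible $M$ by a
constant. We use it a bounded number of times, so it suffices to start with a
large $M$.

\begin{lemma}\label{lem:rules}
Let $\kappa\ge\kappa_0$ and let $p$ be a fixed vector, possibly zero.
\begin{enumerate}
\item[(i)] If $Y_s(y)$ is $\kappa$-negligible, then so is $Y_s(y+sp)$.

\item[(ii)] Suppose that $Y_s(y)\le C(e(\psi(y))+\omega(y)^2+\kappa)$ for
$s\le2$, and that
\[
  Y_{2s}(y)\le Y_s(y)+Y_s(y+sp)+Z_{2s}(y)\qquad(1\le s\le t)
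\]
for a $\kappa$-negligible family $Z$. Then $Y$ is $\kappa$-negligible.

\item[(iii)] If $Y$ is $\kappa$-negligible, then
$\E Y_s(y)\le(\log R)^{O(1)}t\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y'=y+sp$ and $\zeta=|\omega(y')-\omega(y)|$. Then
$\zeta\le\delta(\psi(y),\psi(y'))+Ct^2/R^2$. Apply Lemma~\ref{lem:chain} with
$r=\min(s,t)^{1/2}$ and equally spaced points on the segment from $y$ to $y'$.
Since $\min(1,a^2)\le\min(1,a)$, we get
\begin{equation}\label{eq:zeta}
  \E\min(1,s\zeta^2)\le Cs\kappa_0.
\end{equation}
Put $a=1/\log R$, so that $\omega(y')^2\le(1+a)\omega(y)^2+2\zeta^2/a$. As
$Y$ is bounded, for every $K\ge1$ we have
\begin{multline}\label{eq:shift}
  \bigl(Y_s(y')-(1+a)Ks\omega(y)^2\bigr)_+\\
  \le\bigl(Y_s(y')-Ks\omega(y')^2\bigr)_++CKa^{-1}\min(1,s\zeta^2).
\end{multline}
Together with~\eqref{eq:zeta}, this proves~(i).

For~(ii), let $K$ be a large constant of negligibility for $Z$. Put $K_s=K$ for
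$s\le2$, and $K_{2s}=(1+a)K_s+K$ for $s>1$. There are $O(\log R)$ doublings, so
$K_s\le CK\log R$. Let $h_s(y)=(Y_s(y)-K_ss\omega(y)^2)_+$. By
Lemma~\ref{lem:defect}, $\E h_s\le C\kappa$ for $s\le2$. The hypothesis,
\eqref{eq:zeta}, and~\eqref{eq:shift} give
\[
  \E h_{2s}(y)\le\E h_s(y)+\E h_s(y+sp)+(\log R)^{O(1)}s\kappa.
\]
Unfold this recursion. All shifts are $O(t)$, and each of the $O(\log R)$
levels contributes $(\log R)^{O(1)}s\kappa$ to $\E h_s$.

For~(iii) it suffices to show that $\E\min(1,t\omega(y)^2)\le Ct\kappa_0$.
Recall that $\omega(y)=\delta(z_0,\psi(y))$. Replace $\psi(y)$ by a uniform
point of $B(z_0,Ct)$ and apply Lemma~\ref{lem:chain} with $r=\sqrt t$.
\end{proof}

\subsection{The linearity test}

Along a line parallel to $\xi\in\Lambda^*$, the coordinate
$\langle\xi,u\rangle$ measures length, with an error that is only quadratic in
the misalignment.

\begin{lemma}\label{lem:length}
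For fixed $\xi\in\Lambda^*$, the family
\[
  Y_s(y)=\bigl\|\langle\xi,u(y+s\xi)-u(y)\rangle
  -|\xi|\,d(\psi(y),\psi(y+s\xi))\bigr\|
\]
is $\kappa_0$-negligible.
\end{lemma}

\begin{proof}
Lines are mapped to geodesics, so $Y_{2s}(y)\le Y_s(y)+Y_s(y+s\xi)$. Let
$s\le2$ and take $v$ as in~\eqref{eq:chart}. The angle between $\xi$ and
$F(y)v$ is $O(\omega+t^2/R^2)$, so
$\langle\xi,F(y)v\rangle=|\xi||v|+O(\omega^2+t^4/R^4)$. By~\eqref{eq:step} we
get $Y_s\le C(e+\omega^2+\kappa_0)$. Apply Lemma~\ref{lem:rules}(ii).
\end{proof}

\begin{lemma}\label{lem:recursion}
We have $\beta(t)\le(\log R)^{O(1)}t\kappa_1$.
\end{lemma}

\begin{proof}
In this proof, negligible means $\kappa_1$-negligible.

We first show that $u$ is nearly affine. For $p,q\in\Lambda^*$ put
\[
  U_p=u(y+sp)-u(y)-sp,\qquad E(p,q)=\langle q-p,U_q-U_p\rangle.
\]
By Lemma~\ref{lem:length}, Lemma~\ref{lem:rules}(i), and~\eqref{eq:chart}, the
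family $\|E(p,q)\|$ is negligible. Hence so is the norm of
\[
  S(p,q)=E(0,p)+E(0,q)-E(p,q)=\langle p,U_q\rangle+\langle q,U_p\rangle.
\]
In $\R/\Z$ we have
\[
  \langle\xi,U_{p+q}-U_p-U_q\rangle=S(\xi,p+q)-S(\xi,p)-S(\xi,q).
\]
Letting $\xi$ run over $\mathcal B$, we see that for $p,q\in\mathcal B$ the
second difference
\[
  Z^{p,q}_s(y)=\|u(y+sp+sq)-u(y+sp)-u(y+sq)+u(y)\|
\]
is negligible.

Next we show that $F$ is the slope of $u$. Put
$P^p_s(y)=\|u(y+sp)-u(y)-sF(y)p\|$. Then $P^p_{2s}\le2P^p_s+Z^{p,p}_s$. By
\eqref{eq:chart}, \eqref{eq:step}, and Lemma~\ref{lem:rules}(ii) with zero
shift, $P^p$ is negligible. Fix $q\in\mathcal B$. Then the family
\[
  Q_s(y)=\sum_{p\in\mathcal B}\|s(F(y+sq)-F(y))p\|,
\]
with norms taken in $\R^n/\Lambda$, is negligible, since each term is at most
$P^p_s(y)+P^p_s(y+sq)+Z^{p,q}_s(y)$.

We now remove the reduction modulo $\Lambda$. Put
$L_s(y)=s\|F(y+sq)-F(y)\|$. There is $c_0>0$ such that $L_s\le4c_0$ implies
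$L_s\le CQ_s$, because the vectors in $Q_s$ are then shorter than $r_0/2$.
Also $L_{2s}(y)\le2L_s(y)+2L_s(y+sq)$. So the indicator $I_s=\one[L_s>c_0]$
satisfies
\[
  I_{2s}(y)\le I_s(y)+I_s(y+sq)+CQ_{2s}(y).
\]
It is negligible by~\eqref{eq:step} and Lemma~\ref{lem:rules}(ii). Hence so is
$\min(1,L_s)\le I_s+CQ_s$.

Every vector $a$ with $|a|\le2t$ is a sum of boundedly many vectors $\pm sq$
with $q\in\mathcal B$ and $t\le s\le2t$. Furthermore
$\delta(\psi(y),\psi(y'))\le\|F(y')-F(y)\|+Ct^2/R^2$. By
Lemma~\ref{lem:rules}(iii),
\[
  \E\min\bigl(1,t\delta(\psi(y),\psi(y+a))\bigr)\le(\log R)^{O(1)}t\kappa_1.
\]
Take $y$ uniform in $B(0,t)$ and average over $a\in B(0,2t)$. Then $\psi(y)$
is uniform in $V$, and $\psi(y+a)$ has density at least $ct^{-n}$ on
$B(\psi(y),t)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
By Lemma~\ref{lem:recursion}, $b(t)\le(\log R)^C(b(\sqrt t)+t^2/R^2)$ for
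$4\le t\le R^{2/3}$. Iterating $O(\log\log R)$ times gives
\begin{equation}\label{eq:order}
  b(t)\le e^{C(\log\log R)^2}(\epsilon+t^2/R^2).
\end{equation}

Now take $t=c_1R^{2/3}$ with $c_1>0$ small. Consider the rectangle with
vertices $0$, $p_0$, $q_0$, and $p_0+q_0$. Give its two diagonals the sign $+$
and its four sides the sign $-$. Summing over these six pairs $\{p,q\}$, we
have
\[
  \sum\pm\langle q-p,u(y+tq)-u(y+tp)\rangle=0,
\]
because the coefficient of each value of $u$ vanishes. Put $x_p=\psi(y+tp)$ and
\[
  \Sigma=\sum\pm|q-p|\,d(x_p,x_q).
\]
Lemmas~\ref{lem:length} and~\ref{lem:rules} give
$\E\|\Sigma\|\le(\log R)^{O(1)}t\,b(\sqrt t)$.

But $\Sigma$ does not depend on $X$, and we can compute it. By~\eqref{eq:chart}
and $\sum\pm|q-p|^2=0$, we have $2t\Sigma=\sum\pm d(x_p,x_q)^2+O(t^6/R^4)$. In
terms of chords in $\R^{n+1}$,
\[
  d(x_p,x_q)^2=|x_p-x_q|^2+\frac{t^4|q-p|^4}{12R^2}+O(t^6/R^4).
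\]
Since $p_0\perp q_0$, we have $\sum\pm|q-p|^4=4|p_0|^2|q_0|^2$ and
\[
  \sum\pm|x_p-x_q|^2=-|x_0+x_{p_0+q_0}-x_{p_0}-x_{q_0}|^2=O(t^6/R^4).
\]
Thus $\Sigma=c_1^3|p_0|^2|q_0|^2/6+o(1)$, which stays away from $\Z$ if $c_1$
is small. With~\eqref{eq:order} we obtain
\[
  c\le R^{2/3}e^{C(\log\log R)^2}(\epsilon+R^{-4/3}),
\]
and the theorem follows.
\end{proof}


\section{The \texorpdfstring{$k$}{k}-point bound}\label{sec:kpoint}

The constraint~\eqref{eq:kpoint} conditions on the presence of points but not
on their absence, so it does not force $\E T\ge0$ for nonnegative tests. We
show that it nearly does so for nearly optimal solutions. The tool is a linear
inequality that is tight for crystals and has quickly decaying coefficients.

\subsection{A linear inequality for Euclidean packings}

\begin{lemma}\label{lem:linear}
For every $a>n$ there is a continuous radial function $w>0$ on $\R^n$, with
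$\int w=1$ and $w(x)=O(|x|^{-2a})$, such that $\sum_{x\in X}w(x)\le1$ for every
packing $X\subseteq\R^n$.
\end{lemma}

\begin{proof}
Constants may depend on $a$ but not on the small parameter $\tau$ below. Choose
radial Schwartz functions $h_0\ge0$ and $h_1$ of integral $1$ such that
$\hat h_1=1$ on the support of $\hat h_0$ and $\hat h_1=0$ on
$\Lambda^*\setminus\{0\}$. Let $w$ be the multiple of
$h_0*(1+\tau^2|x|^2)^{-a}$ with integral $1$. Then
\begin{equation}\label{eq:weight}
  w=w*h_1,\qquad|\nabla w|\le C\tau w,\qquad
  w(z')\le Cw(z)(1+|z-z'|)^{2a}.
\end{equation}

If $n\ne2$, then $f=g*g$ for a real radial Schwartz function $g$ of integral
$1$. To see this, note that $\hat f$ is analytic and nonnegative with
$\hat f(0)=1$, so it has a smooth radial square root. Write the integral
in~\eqref{eq:laplace} as $H(r^2)$. The function $H$ decays rapidly, and each
ratio $|H^{(i)}|/H$ is decreasing because $B\ge0$. For large $r$ the square
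root is $\pm\sin(\pi r^2/2)H(r^2)^{1/2}$, so it is a Schwartz function.

Attach to $x\in X$ one of two measures $\mu_x$: either the uniform probability
measure on $\Omega_x$ or, if $n\ne2$, the measure
$g(z-x)\bigl(\sum_{x'\in X}g(z-x')-2\bigr)\,dz$. We claim that in both cases
\begin{equation}\label{eq:commutator}
  \Bigl|\sum_{x\in X}\int(w(z)-w(x))\,d\mu_x(z)\Bigr|\le C\tau\int we.
\end{equation}
Since $\nabla w=\nabla w*h_1$, the sum equals
$\int\langle\nabla w(\zeta),\Psi_X(\zeta)\rangle\,d\zeta$, where
\[
  \Psi_X(\zeta)=\sum_{x\in X}\int\!\!\int_0^1(z-x)\,
  h_1(x+s(z-x)-\zeta)\,ds\,d\mu_x(z).
\]
If $X$ is a crystal, then the $\mu_x$ are translates of a single centrally
symmetric measure, and $\sum_xh_1(x+v)=1$ for all $v$ by Poisson summation. So
$\Psi_X=0$.

For general $X$ and $r\ge1$ put $\varepsilon_r=r^2\int_{B(\zeta,r+C)}e$. Chain
\eqref{eq:rigid} along paths of $O(r)$ neighbors that start near $\zeta$. This
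gives a single crystal that agrees with $X$ in $B(\zeta,r)$ up to displacements
$O(\varepsilon_r)$, for every $r$ such that $\varepsilon_r\le c$.

Now $\Psi_X(\zeta)$ is a sum of terms indexed by one or two points of $X$. The
size of a term decays faster than any power of the distance from these points
to $\zeta$. So does its Lipschitz constant under such displacements. Comparing
with the crystal, we find for every $i$ that
\[
  |\Psi_X(\zeta)|\le C_i\sum_{r=1}^\infty r^{-i-3}\min(1,\varepsilon_r)
  \le C_i'\int(1+|z-\zeta|)^{-i}e(z)\,dz.
\]
With~\eqref{eq:weight} this proves~\eqref{eq:commutator}.

Put $Y=1-\sum_xw(x)$ and $S=\sum_{x\ne x'}w(x)|f(x-x')|$.
Lemma~\ref{lem:volume} and the first case of~\eqref{eq:commutator} give
\[
  (c-C\tau)\int we\le Y+CS.
\]
If $n=2$, then $S=0$. Otherwise, the second measure $\mu_x$ has mass
$-1-\sum_{x'\ne x}|f(x-x')|$, and the second case gives
\[
  0\le\int w(z)\Bigl(\sum_xg(z-x)-1\Bigr)^2dz
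  =1+\sum_x\int w\,d\mu_x\le Y-S+C\tau\int we.
\]
Eliminating $S$ and taking $\tau$ small, we get $Y\ge0$.
\end{proof}

\subsection{Approximate positivity}

It suffices to prove Theorem~\ref{thm:kpoint} for $\eta<1$, and constants may
now depend on $\eta$. Let $\nu$ be feasible for $\Delta_k$, where
$k\ge\theta^{-\eta}$, and put $\epsilon_0=\max(1-\E|X|/N,R^{-2})$. With $w$
from Lemma~\ref{lem:linear}, define
\[
  \lambda_z(X)=\sum_{x\in X,\ d(z,x)\le R^{\eta/(2n)}}w(d(z,x)).
\]
Since $\log_zX$ is a Euclidean packing, $0\le\lambda_z\le1$. If $a$ is large
in terms of $\eta$, then the truncated weight has integral $1-O(R^{-2})$ over
$V$. So for uniform $z$
\begin{equation}\label{eq:tight}
  \E(1-\lambda_z)\le C\epsilon_0.
\end{equation}
A packing has at most $k_1=O(R^{\eta/2})$ points in $m+1$ balls of radius
$R^{\eta/(2n)}$, and $k\ge k_1+2$.

The next lemma is a weighted form of the argument with $2\times2$ matrices
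in~\cite[\S5]{BO}. As there, the point is that arbitrarily high powers have
bounded degree. Sums over $J$ run over the subsets of $X\cap U_0$.

\begin{lemma}\label{lem:convex}
For each packing $J\subseteq U_0$, let $q_J$ be a polynomial with nonnegative
coefficients and let $\lambda_J$ be a convex combination of the $\lambda_z$,
both bounded and Borel in $J$. Suppose that all polynomials
$\sum_Jq_J\lambda_J^j$ have degree at most $k_1$. Then the sequence
$\Phi_j=\E\sum_Jq_J\lambda_J^j$, $j\ge0$, is convex and nonincreasing.
\end{lemma}

\begin{proof}
By~\eqref{eq:kpoint},
\[
  \Phi_j-2\Phi_{j+1}+\Phi_{j+2}=\E\sum_Jq_J\lambda_J^j(1-\lambda_J)^2\ge0.
\]
Since $0\le\lambda_J\le1$, Möbius inversion bounds the coefficients of
$\sum_Jq_J\lambda_J^j$ uniformly in $j$. So $\Phi_j$ is bounded, and a bounded
convex sequence is nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kpoint}]
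We show that every test with $0\le T\le1$ satisfies
\begin{equation}\label{eq:almost}
  \E T\ge-Ck_1(\log R)\,\epsilon_0.
\end{equation}
Theorem~\ref{thm:core} then gives $\epsilon_0\ge R^{-2/3-\eta/2-o(1)}$, which
proves the theorem.

Fix the auxiliary variables and decompose $T$ as in~\eqref{eq:TJ}. Let
$\lambda_J=\sum_{x\in X}w_J(x)$ be the mean of the $\lambda_z$ over the centers
$z$ of the balls that form $U_J$. Then $w_J\ge c$ on $U_J$. Let
$r=\lceil C_2k_1\log R\rceil$ with $C_2$ large, and write
\[
  T=\sum_JT_J\lambda_J^r+\sum_JT_J(1-\lambda_J^r).
\]

For the first sum, consider
\[
  P_J(X)=\sum_{(x_1,\dots,x_r)\in X^r}w_J(x_1)\cdots w_J(x_r)\,
  T_J(\{x_1,\dots,x_r\}).
\]
It has nonnegative coefficients, so $\E\sum_JP_J\ge0$. Only tuples that miss a
point of $X\cap U_J$ contribute to $P_J-T_J\lambda_J^r$. Hence this difference
is at most $k_0(1-c)^r$ in absolute value. The polynomial
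$\sum_J(P_J-T_J\lambda_J^r)$ therefore has degree at most $k_1$ and
coefficients $O(2^{k_1}(1-c)^r)$.

If $\ell$ counts the points of $X$ in a clique, then $1-\ell=(1-\ell)^2$. So
by~\eqref{eq:kpoint} and induction, $\E\ell_1\cdots\ell_j\le1$ for any
$j\le k_1$ cliques. As $V$ is a union of $O(N)$ cliques,
$\nu(\stb_{k_1})\le(CN)^{k_1}$. For large $C_2$ we conclude that
$\E\sum_JT_J\lambda_J^r\ge-R^{-2}$.

For the second sum, put $q_J=C\sum_{i\le k_0}\lambda_J^i$. Since $w_J\ge c$ on
$U_J$, the polynomial $q_J+T_J$ has nonnegative coefficients if $C$ is large.
Apply Lemma~\ref{lem:convex}, first to $q_J+T_J$ and then to the constant $1$.
We get
\[
  \E\sum_JT_J(1-\lambda_J^r)\ge-\E\sum_Jq_J(1-\lambda_J^r)
  \ge-Cr\,\E\sum_J(1-\lambda_J).
\]

It remains to average the last expression over the auxiliary variables. Each
center is spread. By Lemma~\ref{lem:convex} with constant $q_J$, enlarging its
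law to $m\pi(z_0,\cdot)$ can only increase the average. So it suffices to bound
$\E[2^{|X\cap U_0|}(1-\lambda_z)]$, where $z$ has law $\pi(z_0,\cdot)$ and is
therefore uniform.

Put $\lambda=(\lambda_{z_0}+\lambda_z)/2$. The coefficients of
$2^{|X\cap U_0|}$ are at most those of $q=C\sum_{i\le k_0}\lambda^i$. Three
more applications of Lemma~\ref{lem:convex}, with only the term $J=\emptyset$,
give
\[
  \E\bigl[2^{|X\cap U_0|}(1-\lambda_z)\bigr]\le\E\,q(1-\lambda_z)
  \le2\E\,q(1-\lambda)\le C\,\E(1-\lambda).
\]
By~\eqref{eq:tight} this is at most $C\epsilon_0$, which
proves~\eqref{eq:almost}.
\end{proof}


\appendix

\section{Codes made of grains}\label{sec:construction}

The construction is that of Habicht and van der Waerden~\cite{HW}, who place
pieces of the lattice in separate regions of the sphere, here with regions of
diameter about $R^{2/3}$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:las}]
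Put $L=R^{2/3}$ and take the Voronoi cells of a maximal $L$-separated subset of
$V$. In the gnomonic chart at its center, a cell becomes a convex body $K$ of
no smaller volume, with $B(0,L/2)\subseteq K\subseteq B(0,2L)$. On $K$ the
chart distorts distances by a factor of at most $\lambda=1+CL^2/R^2$.

The body $K'=(1-4r_0/L)K$ has distance at least $2r_0$ from the complement of
$K$. By averaging, some translate of $\lambda\Lambda$ has at least
$\lambda^{-n}\vol K'$ points in $K'$. Map these points to $V$ and take the
union over all cells. The result is a packing with at least
\[
  (1-C/L-CL^2/R^2)N=(1-2CR^{-2/3})N
\]
points.
\end{proof}


\end{document}
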